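# A Sharp Trade-off Between Model Size, Test Loss, and Training Loss Under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Belkin proved that a linear predictor with $p$ features, fitted to $n$ samples down to a fraction $\tau$ of the noise level $\sigma^2$, has excess test loss at least $\sigma^2\frac np(1-\sqrt\tau)^2$. The bound does not need independent inputs, and it misses the interpolation peak. We determine how far it can be improved when every $k$ inputs are independent. For $p\ge n$, the largest possible improvement is a factor of order $\min\{k,\,p/(p-n),\,1/\tau\}$.

The lower bound is non-asymptotic and holds for every feature map and every algorithm. The matching examples are matrices with exactly $k$-wise independent Gaussian rows whose limiting spectrum is a Gauss quadrature rule of the Marchenko-Pastur law. In particular, the lowest possible interpolation peak has height of order $k\sigma^2$.

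## 1 Introduction

Models that fit noisy data can generalize well [2], but they tend to perform badly when they are barely large enough to fit it [3]. Ghosh and Belkin [1] describe this behavior for linear predictors with two curves. The first is a distribution-free lower bound on the excess loss, which stays bounded at $p=n$. The second is the exact optimum under Marchenko-Pastur (MP) asymptotics, which has a pole at $p=n$, $\tau=0$.

In this paper we show that the gap between the curves is governed by the independence of the inputs. The first curve cannot be improved for pairwise independent inputs. As the order $k$ of independence grows, a peak emerges for every feature map, at a rate linear in $k$. This describes what pseudorandom sampling can do to double descent. It also limits proofs: a peak of height $h\sigma^2$ cannot be deduced from the joint laws of $o(h)$ inputs at a time.

We use the regression setting of [1]. Let $P$ be a distribution of $(x,y)$ with $\mathbb E y^2<\infty$ and $\operatorname{Var}(y\mid x)\ge\sigma^2$. Let $\phi$ be a feature map into $\mathbb R^p$ with finite, invertible $\Sigma=\mathbb E\,\phi(x)\phi(x)^\top$. Losses are mean squared errors, and the excess loss is measured against the regression function. Only the sampling changes:

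- Each input $x_1,\dots,x_n$ has law $P_X$, and **every $k$ of them are independent**.
- Given the inputs, the labels are drawn independently from $P(\cdot\mid x_i)$.

Let $\mathcal E_\star(\tau)$ be the infimum of the expected excess loss over algorithms that output a predictor $\beta^\top\phi$ with expected training loss at most $\tau\sigma^2$, where $\tau\in[0,1]$. The algorithms may know $P$. Our main result is that, for all $k\le n\le p$,

$$
\mathcal E_\star(\tau)\ \ge\ c\,\sigma^2\,\frac np\,(1-\sqrt\tau)^2\,\min\Big\{k,\ \frac p{p-n},\ \frac1\tau\Big\},\tag{1}
$$

with an absolute constant $c>0$. Moreover, (1) is optimal up to the value of $c$. For fixed $k$ and $n/p\to\gamma\in(0,1]$, we construct examples that satisfy the reverse inequality with $c=1+o(1)$. At the single point $(\tau,\gamma)=(0,1)$, the examples satisfy it with probability tending to one over the inputs, rather than in expectation.

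For Gaussian features we can say more. Section 3 defines explicit curves $E_1,E_2,\dots$, of which $E_1$ is the bound of [1]. With $m=\lceil k/2\rceil$, the best $k$-wise independent design asymptotically satisfies

$$
E_m(\tau,\gamma)\ \le\ \mathcal E_\star(\tau)/\sigma^2\ \le\ E_{m+1}(\tau,\gamma),\qquad\text{where}\quad E_m(0,\gamma)=\gamma+\gamma^2+\dots+\gamma^m.\tag{2}
$$

We next compare these statements with earlier work.

**Comparison at interpolation ($\tau=0$).** Muthukumar et al. [4] obtained bounds of order $\sigma^2n/p$ under assumptions on the features. Holzmüller [5] proved the distribution-free bound $\sigma^2n/(p-n+1)$, and Mourtada [6] proved a counterpart for $p\le n$. These two arguments use the independence of one input from all the others together. Our results show how much of that independence is needed. For $\gamma<1$, the smallest limiting value of $\mathcal E_\star(0)/\sigma^2$ over all feature maps and $k$-wise independent designs lies between

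$$
\frac{\gamma}{1-\gamma}\,(1-2\gamma^{m})\qquad\text{and}\qquad\frac{\gamma}{1-\gamma}\,(1-\gamma^{m+1}).
$$

Thus Holzmüller's bound fails for every fixed $k$, but is approached geometrically in $k$.

**Comparison between the peak and the tail.**

**a. The peak ($p\approx n$).** For large $k$, the lowest possible peak lies between $(0.407-o(1))k\sigma^2$ and $(0.5+o(1))k\sigma^2$. In (1), limiting independence to order $k$ has the same effect, up to constants, as adding $n/k$ features or stopping at training loss $\sigma^2/k$.

**b. The tail ($p\gg n$).** Here the minimum in (1) is close to one, and independence plays no role. This explains why the two curves of [1] meet in this regime.

**Other related work.** Trade-offs between training and test loss have also been studied for power-law spectra [7] and under priors [8]. Huang et al. [9] show that structured designs can create additional peaks. We know of no earlier result on the peak under $k$-wise independence.

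Our lower bound uses Hoeffding's decomposition [10], versions of which have been used to analyze the variance of ridge regression [11]. Our construction uses the duality between $k$-wise independence and one-sided low-degree approximation [12, 13]. Benjamini, Gurel-Gurevich and Peled [13] connected that duality to the classical moment problem for bits. Over finite alphabets, approximately $k$-wise independent laws can be corrected to exact ones [14, 15, 16]. We need such a correction for continuous vectors of growing dimension, and prove it in Lemma 4.

## 2 Universal Lower Bound

Let $w_i=\Sigma^{-1/2}\phi(x_i)$ be the rows of $W\in\mathbb R^{n\times p}$, so that $\mathbb E\,w_iw_i^\top=I$. Let $G=WW^\top/p$, let $\mu_G$ be its empirical spectral distribution, and put

$$
\Psi(\lambda)=\mathbb E\operatorname{Tr}(WW^\top+\lambda pI)^{-1}=\frac np\,\mathbb E\int\frac{d\mu_G(x)}{x+\lambda}.
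$$

Throughout, $m=\lceil k/2\rceil$, so that $2m-1\le k$.

**Theorem 1 (Universal Lower Bound).** *Let $1\le k\le n$, and let the inputs be $k$-wise independent. For any integer $N>\max(n,p)$, set $a=\sqrt{\frac{n-m+1}{N-m+1}}$. Then*

$$
(1-a)\sqrt{1+\mathcal E_\star(\tau)/\sigma^2}\;+\;a\sqrt\tau\ \ge\ (1-a^{m+1})\sqrt{1-p/N}.\tag{3}
$$

No assumption is made on the rank of $W$ or on higher moments of the features.

**Corollary 1.** *Inequality (1) holds with $c=10^{-4}$.*

**Remark 1.** Suppose $p=n$, $k\to\infty$, $k=o(n)$ and $\tau=o(1/k)$. Take $N=n+\lfloor 2tn/m\rfloor$, so that $1-a\sim t/m$. Then (3) gives

$$
\mathcal E_\star(\tau)/\sigma^2\ge(1-o(1))\,k\,(1-e^{-t})^2/t,
$$

and the constant exceeds $0.407$ at $t=5/4$. Because $\tau$ may be positive, this also covers algorithms that interpolate with high probability and otherwise output the best linear predictor.

If instead $k$ is fixed, $\tau=0$ and $n/p\to\gamma<1$, take $N\sim p/\gamma$. Then $a\to\gamma$, and the limit of (3) is $1+\mathcal E_\star(0)/\sigma^2\ge(1-\gamma^{m+1})^2/(1-\gamma)$. This gives the bound quoted in the introduction.

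### 2.1 Proof of Theorem 1

The idea is to keep the part of a predictor that depends on at most $m$ samples at a time, and to evaluate it on a new, larger, fully independent sample. If the original predictor were too good, the new one would fit $N>p$ random signs better than least squares does.

We begin with the reduction to the spectrum, which is essentially that of [1]. Call the problem *well specified* if $y=\beta_\star^\top\phi(x)+\varepsilon$, with independent centered noise of variance $\sigma^2$.

**Lemma 1 (Reduction to the Spectrum).** *For every $\lambda>0$,*

$$
\mathcal E_\star(\tau)/\sigma^2\ \ge\ \Psi(\lambda)-\frac{n\tau}{\lambda p}.\tag{4}
$$

*In a well-specified problem, some algorithm has expected excess loss and expected training loss*

$$
\sigma^2\frac np\,\mathbb E\int\frac{x\,d\mu_G}{(x+\lambda)^2}\qquad\text{and}\qquad\sigma^2\,\mathbb E\int\frac{\lambda^2\,d\mu_G}{(x+\lambda)^2}.\tag{5}
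$$

*If in addition $G$ is almost surely invertible, then $\mathcal E_\star(\tau)\le\sigma^2(1-\sqrt\tau)^2\Psi(0)$.*

*Proof.* Let $\beta_\star$ be the best linear predictor, $b=\Sigma^{1/2}(\beta-\beta_\star)$ and $\xi_i=y_i-\beta_\star^\top\phi(x_i)$. The training loss is $\|\xi-Wb\|^2/n$. The excess loss is at least $\|b\|^2$, with equality in the well-specified case. We have

$$
\min_b\Big\{\|b\|^2+\frac1{\lambda p}\|\xi-Wb\|^2\Big\}=\xi^\top(WW^\top+\lambda pI)^{-1}\xi.\tag{6}
$$

Since $\mathbb E[\xi\xi^\top\mid x_1,\dots,x_n]\succeq\sigma^2I$, taking expectations gives (4). The minimizer $b=W^\top(WW^\top+\lambda pI)^{-1}\xi$ gives (5). The choice $b=(1-\sqrt\tau)W^\top(WW^\top)^{-1}\xi$ gives the last claim. ∎

**Lemma 2 (Extrapolation to a Larger Sample).** *Let $\lambda>0$ and $\eta=n/(\lambda p)$. In the setting of Theorem 1,*

$$
\big((1-a)^2+a^2/\eta\big)\big(1+\Psi(\lambda)\big)\ \ge\ (1-a^{m+1})^2(1-p/N).
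$$

*Proof.* A uniformly random permutation of the rows preserves both $\Psi$ and $k$-wise independence, so we may assume that the rows are exchangeable. Let $s_1,\dots,s_n$ be independent uniform signs, independent of $W$, and put $z_i=(w_i,s_i)$. Define

$$
b=W^\top(WW^\top+\lambda pI)^{-1}s,\qquad e_j=s_j-w_j^\top b.
$$

Both are bounded, and (6) gives

$$
\mathbb E\|b\|^2+\eta\,\mathbb Ee_1^2=\Psi(\lambda).\tag{7}
$$

*Step 1: low-order components.* For $|T|\le m$, let $F(z_T)=\mathbb E[b\mid z_T]$. By exchangeability, this is one symmetric function for each size $|T|$. For $j\notin S$, define

$$
\begin{aligned}
g(S)&=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(z_T), && |S|\le m,\\
u(j,S)&=s_j\mathbf 1\{S=\emptyset\}-w_j^\top g(S), && |S|\le m,\\
d(j,S)&=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[e_j\mid z_j,z_T], && |S|\le m-1.
\end{aligned}
$$

Any $m$ of the $z_i$ are independent, so each of these functions integrates to zero in each variable $z_i$ with $i\in S$. Also $g(\emptyset)=\mathbb Eb=0$. Substituting $\mathbb E[e_j\mid z_j,z_T]=s_j-w_j^\top F(z_{T\cup\{j\}})$ gives

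$$
w_j^\top g(S\cup\{j\})=u(j,S)-d(j,S).\tag{8}
$$

For $|S|=r$, write $U_r=\mathbb E\,d(j,S)^2$. Write $V_r=\mathbb E\|g(S)\|^2$ for $r\ge1$, and set $V_0=1$.

*Step 2: Bessel's inequality.* The vectors $g(S)$ are orthogonal in $L^2$. Indeed, if $S\ne S'$ intersect, their union has at most $2m-1\le k$ elements, and we can integrate out an index in the symmetric difference. If they are disjoint, we condition on $W$ and use that $g(S)$ is a linear form in $(s_i)_{i\in S}$.

The variables $d(1,S)$ are also orthogonal, since any two of them involve at most $2m-1$ indices. Furthermore, $\mathbb E\langle b,g(S)\rangle=\mathbb E\|g(S)\|^2$ and $\mathbb E[e_1d(1,S)]=\mathbb E\,d(1,S)^2$. Hence

$$
\sum_{r=0}^m\binom nrV_r\le1+\mathbb E\|b\|^2,\qquad\sum_{r=0}^{m-1}\binom{n-1}rU_r\le\mathbb Ee_1^2.\tag{9}
$$

*Step 3: a larger sample.* Now evaluate the same functions $g,u,d$ on an i.i.d. sample of size $N$, which we again denote by $z_1,\dots,z_N$. Put $c_r=a^r-a^{m+1}$ and

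$$
b'=\sum_{S\subseteq[N],\ |S|\le m}c_{|S|}\,g(S).
$$

Separate the sets that contain $j$ from those that do not. By (8) and $c_{m+1}=0$,

$$
c_0s_j-w_j^\top b'=\sum_{S\not\ni j,\ |S|\le m}(1-a)a^{|S|}\,u(j,S)\ +\sum_{S\not\ni j,\ |S|\le m-1}c_{|S|+1}\,d(j,S).\tag{10}
$$

Within each sum the terms are orthogonal. Since $\mathbb E\,w_jw_j^\top=I$, we have $\mathbb E\,u(j,S)^2=V_{|S|}$. For $0\le i\le m-1$ we have $a^2\le(n-i)/(N-i)$, and therefore

$$
a^{2r}\binom{N-1}r\le\binom nr\quad(r\le m),\qquad a^{2r}\binom{N-1}r\le\binom{n-1}r\quad(r\le m-1).
$$

Using $0\le c_{r+1}\le a^{r+1}$ and (9), the $L^2$ norm of (10) is at most

$$
(1-a)\sqrt{1+\mathbb E\|b\|^2}+a\sqrt{\mathbb Ee_1^2}.\tag{11}
$$

On the other hand, $(w_j^\top b')_{j\le N}$ lies in a subspace of dimension at most $p$ that is independent of the signs. The expected squared distance from $c_0s$ to that subspace is at least $c_0^2(N-p)$. Averaging over $j$ shows that (11) is at least $c_0\sqrt{1-p/N}$. The lemma follows by applying Cauchy-Schwarz to (11) and using (7). ∎

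*Proof of Theorem 1.* By (4) and Lemma 2, for every $\eta>0$,

$$
\big((1-a)^2+a^2/\eta\big)\big(1+\mathcal E_\star(\tau)/\sigma^2+\eta\tau\big)\ge(1-a^{m+1})^2(1-p/N).
$$

The infimum of the left side over $\eta$ is the square of the left side of (3). ∎

*Proof of Corollary 1.* Let $D$ be the minimum in (1). Jensen's inequality gives $\Psi(\lambda)\ge n/(p(1+\lambda))$. Optimizing (4) then yields the bound of [1],

$$
\mathcal E_\star(\tau)\ge\sigma^2\frac np(1-\sqrt\tau)^2,
$$

which suffices when $D\le10^4$.

Otherwise take $N=p+\lceil32p/D\rceil$. Since $D\le k\le p$ and $p-n\le p/D$, we have $N\le2p$, $N-n\le34p/D$ and $N-m+1\ge p/2$. It follows that

$$
\frac{16}D\le1-\frac pN\le1-a^2\le\frac{68}D,\qquad a^{m+1}\le e^{-8(m+1)/D}\le\frac12.
$$

As $\tau\le1/D$, inequality (3) gives $\sqrt{1+\mathcal E_\star(\tau)/\sigma^2}\ge\sqrt D/68$. Hence $\mathcal E_\star(\tau)/\sigma^2\ge D/68^2-1\ge D/10^4$. ∎

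**Remark 2.** Theorem 1 loses nothing as $k\to\infty$. Let $k=o(n)$ and $n/p\to\gamma\in(0,1]$. Optimizing (3) over $a$ shows that every finite limit point $E$ of $\mathcal E_\star(\tau)/\sigma^2$ satisfies

$$
\sqrt E\ge\sqrt\gamma\,\big(\sqrt{1+E}-\sqrt\tau\big).
$$

Equality holds on the curve $E=\gamma\theta^2/(1-\gamma\theta^2)$, $\tau=(1-\theta)^2/(1-\gamma\theta^2)$. This is the MP curve of [1], with ridge parameter $\lambda=(1-\theta)(1-\gamma\theta)/\theta$.

## 3 Matching Examples under Proportional Asymptotics

In this section $k$ is fixed, $p\ge n\to\infty$, $n/p\to\gamma\in(0,1]$, and the problem is well specified. We start with $k=2$, where there is an explicit optimal design.

**Proposition 1 (Pairwise Independence).** *Let the features be uniform on the sphere of radius $\sqrt p$. There is a pairwise independent design, almost surely of full rank, such that for all $\tau$,*

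$$
\mathcal E_\star(\tau)\le\big(1+O(p^{-1/2})\big)\,\sigma^2\frac np(1-\sqrt\tau)^2.
$$

*Proof.* Let $t$ be distributed as the absolute inner product of two independent uniform unit vectors. Independently, draw a uniform sign vector $\epsilon\in\{\pm1\}^n$ and a uniform $n\times p$ matrix $O$ with orthonormal rows. Set

$$
G=(1-t)I+t\epsilon\epsilon^\top,\qquad W=\sqrt p\,G^{1/2}O.
$$

Any two rows have a rotation-invariant joint law, and their Gram matrix has the same law as that of an independent pair. They are therefore independent.

Since $G\succeq(1-t)I$, we have $\Psi(0)\le\frac np\mathbb E(1-t)^{-1}\le\frac np\big(1+2\,\mathbb E\frac t{1-t^2}\big)$. As $t^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$, the last expectation is $O(p^{-1/2})$. Apply Lemma 1. ∎

For larger $k$ we need the quadrature rules of the MP law. Let $B_\ell$ be the $\ell\times\ell$ matrix with $1$ on the diagonal, $\sqrt\gamma$ just below it, and zeros elsewhere. Let $J_\ell=B_\ell B_\ell^\top$, and let $\rho_\ell$ be its spectral measure at the first basis vector $\mathbf e_1$.

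For $\ell=\infty$, a Schur complement shows that $v=(J_\infty+\lambda)^{-1}_{11}$ solves $\gamma\lambda v^2+(1-\gamma+\lambda)v=1$. Thus $\rho_\infty$ is the MP law. Expanding $(J_\ell^j)_{11}$ as a sum over closed walks shows that $\rho_\ell$ has the MP moments up to order $2\ell-1$. It is therefore the $\ell$-point Gauss rule [17]. Define

$$
E_\ell(\tau,\gamma)=\gamma\,\sup_{\lambda>0}\Big\{\int\frac{d\rho_\ell(x)}{x+\lambda}-\frac\tau\lambda\Big\}.
$$

Then $E_1=\gamma(1-\sqrt\tau)^2$, and $E_\ell(0,\gamma)=\gamma\|B_\ell^{-1}\mathbf e_1\|^2=\gamma+\dots+\gamma^\ell$.

**Theorem 2 (Designs with a Quadrature Spectrum).** *There are random $n\times p$ matrices $W$ with exactly $k$-wise independent $\mathcal N(0,I_p)$ rows such that, in probability,*

$$
\mu_G\to\rho_{m+1}\quad\text{weakly},\qquad\operatorname{Tr}(WW^\top)^{-1}\to\gamma+\dots+\gamma^{m+1}.
$$

*If $\gamma<1$, the second limit also holds in expectation.*

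Given $W$, the best interpolator has expected excess loss $\sigma^2\operatorname{Tr}(WW^\top)^{-1}$. At $p=n$, these designs therefore have a peak of height $(m+1)\sigma^2$. Before proving the theorem, we derive the rest of the trade-off.

**Theorem 3 (Gaussian Trade-off).** *Every $k$-wise independent design with centered Gaussian features satisfies $\liminf\mathcal E_\star(\tau)/\sigma^2\ge E_m(\tau,\gamma)$. For $(\tau,\gamma)\ne(0,1)$, the designs of Theorem 2 satisfy*

$$
\limsup\frac{\mathcal E_\star(\tau)}{\sigma^2}\le E_{m+1}(\tau,\gamma)\le\gamma(1-\sqrt\tau)^2\min\Big\{m+1,\ \frac1{1-\gamma},\ \frac1\tau\Big\}.\tag{12}
$$

Since $m+1\le k$ for $k\ge3$, this theorem and Proposition 1 give the optimality of (1).

*Proof.* Let $\pi$ be the characteristic polynomial of $J_m$. The polynomial

$$
q(x)=\frac{1-\pi(x)^2/\pi(-\lambda)^2}{x+\lambda}
$$

has degree $2m-1\le k$. It is at most $1/(x+\lambda)$ for $x\ge0$, with equality on the support of $\rho_m$. Each term in the expansion of $\operatorname{Tr}q(G)$ involves at most $k$ rows, so its expectation is the same as for independent rows. By the convergence of Wishart moments [18],

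$$
\liminf\Psi(\lambda)\ge\gamma\int q\,d\rho_\infty=\gamma\int\frac{d\rho_m}{x+\lambda}.
$$

The lower bound now follows from (4).

For the first inequality in (12), suppose $0<\tau<1$. Choose $\lambda_\tau$ with $\int\lambda_\tau^2(x+\lambda_\tau)^{-2}d\rho_{m+1}=\tau$. For any $\lambda<\lambda_\tau$, the algorithm in (5) meets the training constraint when $n$ is large. Letting $n\to\infty$ and then $\lambda\uparrow\lambda_\tau$, its excess loss divided by $\sigma^2$ tends to

$$
\gamma\int\frac{x\,d\rho_{m+1}}{(x+\lambda_\tau)^2}=\gamma\Big(\int\frac{d\rho_{m+1}}{x+\lambda_\tau}-\frac\tau{\lambda_\tau}\Big)\le E_{m+1}(\tau,\gamma).
$$

For $\tau=0$ use the last claims of Lemma 1 and Theorem 2. For $\tau=1$ output $\beta_\star$.

For the second inequality, (6) applied to $B_\ell$ shows that $E_\ell\le\gamma\|v\|^2$ whenever $\|B_\ell v-\mathbf e_1\|^2\le\tau$. The choice $v=(1-\sqrt\tau)B_\ell^{-1}\mathbf e_1$ gives the first two terms of the minimum. For the third, take $\theta=(1-\tau)/(1+\tau)$ and $v_r=\theta(-\sqrt\gamma\,\theta)^{r-1}$. Then

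$$
\|B_\ell v-\mathbf e_1\|^2\le\frac{(1-\theta)^2}{1-\theta^2}=\tau,\qquad\|v\|^2\le\frac{(1-\tau)^2}{4\tau}\le\frac{(1-\sqrt\tau)^2}\tau.\qquad∎
$$

### 3.1 Proof of Theorem 2

We replace the spectrum of a Gaussian matrix by one that has the same low-order power sums but is bounded away from zero. Lemma 3 shows that a bounded number of rows can hardly detect this change. Lemma 4 then removes the remaining dependence exactly. Both lemmas are proved in Appendix A.

Call a quantity *negligible* if it is $O(n^{-C})$ for every $C$. For probability laws, write $\nu\approx_\delta\mu$ if $\nu=(1+h)\mu+\zeta$, where $\|h\|_\infty\le\delta$ and the signed measure $\zeta$ has negligible total variation. This relation is preserved when the same Markov kernel is applied to both laws, with $h$ replaced by a conditional expectation. When it holds uniformly, it is also preserved under mixtures.

**Lemma 3 (Corners with Matching Power Sums).** *Fix $r\ge1$ and $K\ge2$. Let $\Lambda,\Lambda'$ be $n\times n$ diagonal matrices whose diagonal entries are bounded by a constant and have empirical variance at least a positive constant. Suppose that $\operatorname{Tr}\Lambda^j=\operatorname{Tr}\Lambda'^j$ for $j\le K$. Let $Q$ be Haar orthogonal, and let $\nu,\nu'$ be the laws of the top-left $r\times r$ corners of $Q\Lambda Q^\top$ and $Q\Lambda'Q^\top$. Then, uniformly,*

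$$
\nu\approx_\delta\nu',\qquad\delta=O\big(n^{-(K-1)/2}\log^{K+1}n\big).
$$

**Lemma 4 (From Approximate to Exact Independence).** *Let $\mu$ be the law of $n$ i.i.d. vectors in $\mathbb R^p$, where $p$ may depend on $n$. Let $\nu$ be another law on $(\mathbb R^p)^n$. Suppose that their marginals satisfy $\nu_T\approx_\delta\mu_T$ with $\delta=n^{-k/2-1/4}$, uniformly over $|T|\le2k$.*

*Let $f:(\mathbb R^p)^n\to[0,\infty]$ be lower semicontinuous, with $\mathbb E_\mu f^2=O(1)$ and $\mathbb E_\nu f=0$. Then there is a law $\kappa$ such that $\kappa_T=\mu_T$ for all $|T|\le k$ and $\mathbb E_\kappa f=o(1)$.*

*Proof of Theorem 2.* Put $\ell=m+1$ and $K=2\ell\ge k+2$.

*Step 1: the target spectrum.* For $L\ge0$, let $\rho^{L}$ be the spectral measure at $\mathbf e_1$ of

$$
J_K+L\,\mathbf e_{\ell+1}\mathbf e_{\ell+1}^\top.
$$

This matrix is positive definite and tridiagonal with nonzero off-diagonal entries. Hence $\rho^L=\sum_{i=1}^K\omega_i\delta_{t_i}$, with distinct $t_i>0$ and all $\omega_i>0$.

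A closed walk from site $1$ needs $2\ell+1$ steps to use the modified entry, so $\rho^L$ has the MP moments up to order $K$. For each $\lambda\ge0$, a Schur complement shows that letting $L\to\infty$ deletes site $\ell+1$ from the resolvent. Thus

$$
\int\frac{d\rho^L}{x+\lambda}\to\int\frac{d\rho_\ell}{x+\lambda}\qquad(\lambda\ge0).\tag{13}
$$

In particular, $\rho^L\to\rho_\ell$ weakly.

*Step 2: replacing the spectrum.* Fix $L$ and a small $\epsilon>0$. Choose integers $n_i$ with sum $n$ and $n_i/n\to\omega_i$. The maps

$$
(t'_1,\dots,t'_K)\mapsto\Big(\sum_i\frac{n_i}n\,(t'_i)^j\Big)_{j=1}^K
$$

converge locally in $C^1$. The limit has an invertible Jacobian at $(t_i)$, by Vandermonde's formula. By the inverse function theorem, for large $n$ they have continuous inverses on a fixed neighborhood $\mathcal U$ of the MP moment vector, with $|t_i'-t_i|\le\epsilon$. We shrink $\mathcal U$ so that the variance exceeds $\gamma/2$ on it.

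Let $\mu$ be the law of a standard Gaussian $n\times p$ matrix. Write this matrix as $\sqrt p\,Q\Lambda'^{1/2}O$, where $Q$ is Haar orthogonal, $O$ is uniform with orthonormal rows, and the three factors are independent. By the MP theorem [18] and Gaussian concentration, outside an event of negligible probability we have $\|\Lambda'\|\le5$ and the moment vector of $\Lambda'$ lies in $\mathcal U$.

Apply the local inverse to that moment vector, and let $\Lambda$ contain $n_i$ copies of each resulting $t'_i$. On the exceptional event, use $t'_i=t_i$. Let $\nu$ be the law of $\sqrt p\,Q\Lambda^{1/2}O$.

Under both $\mu$ and $\nu$, any $2k$ rows are obtained from their Gram matrix by a uniform rotation. Lemma 3, applied conditionally on $\Lambda'$, therefore gives $\nu_T\approx_\delta\mu_T$ for $|T|\le2k$. Since $K\ge k+2$, we may take $\delta=n^{-k/2-1/4}$.

*Step 3: exact independence.* Let $\mathcal C$ be the set of matrices $W$ for which the ordered eigenvalues of $G$ are within $\epsilon$ of the ordered list containing $n_i$ copies of each $t_i$. This set is closed, and $\nu(\mathcal C)=1$. Apply Lemma 4 with

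$$
f=\mathbf 1_{\mathcal C^c}\quad(\gamma=1),\qquad f=\mathbf 1_{\mathcal C^c}\big(1+\operatorname{Tr}(WW^\top)^{-1}\big)\quad(\gamma<1).
$$

In the second case $\mathbb E_\mu f^2=O(1)$, because each diagonal entry of $(WW^\top)^{-1}$ is distributed as $1/\chi^2_{p-n+1}$.

We obtain an exactly $k$-wise independent Gaussian design that lies in $\mathcal C$ with probability $1-o(1)$. When $\gamma<1$, the complement of $\mathcal C$ contributes $o(1)$ to the expected inverse trace. Finally, let $L\to\infty$ and $\epsilon=\epsilon(L)\to0$ sufficiently slowly with $n$, and use (13). ∎

**Remark 3.** Keeping $L=0$ and $\epsilon$ small gives square matrices with $k$-wise independent Gaussian rows whose condition number is $O(k)$ with probability tending to one. This follows from $\|B_K\|\le2$ and $\|B_K^{-1}\|\le K$. With independent rows, the condition number has order $n$.

**Remark 4.** Independence up to $o(1)$ in total variation forces no peak at all. Steps 1 and 2 with $\ell=1$ give designs in which any fixed number of rows is that close to independent, and whose trade-off tends to $E_1$. This is why the construction needs the accuracy of Lemma 3.

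## 4 Conclusion

For $k$-wise independent inputs and $p\ge n$, the bound of Ghosh and Belkin can be improved by a factor of order $\min\{k,\,p/(p-n),\,1/\tau\}$, and by no more. Their two curves are the ends of one sequence: the one-point quadrature rule of the MP law gives the first, and the law itself gives the second.

Three questions remain open. We do not know where in $[0.407,0.5]$ the optimal constant at the peak lies, or whether $E_m$ itself is attained in (2). Our examples for $k\ge3$ also keep $k$ fixed, and it would be interesting to match (1) when $k$ grows polynomially with $n$.

## A Missing Proofs from Section 3.1

### A.1 Proof of Lemma 3

We use the saddlepoint method [19]. After a common affine change, the diagonal entries $\lambda_i$ of either matrix satisfy $\sum\lambda_i=0$ and $\sum\lambda_i^2=n$, and they remain bounded.

Let $y_1,\dots,y_n$ be i.i.d. $\mathcal N(0,I_r)$ and put $Y=\sum y_iy_i^\top$. The first $r$ rows of $Q$ are distributed as $Y^{-1/2}(y_1,\dots,y_n)$. The corner is then $Y^{-1/2}(\sum\lambda_iy_iy_i^\top)Y^{-1/2}$. This is a function, not depending on $\Lambda$, of

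$$
X=\frac1{\sqrt{2n}}\Big(\sum_i(y_iy_i^\top-I),\ \sum_i\lambda_i(y_iy_i^\top-I)\Big).
$$

It suffices to compare $X$ with its counterpart $X'$ for $\Lambda'$. They take values in the space of pairs of symmetric matrices, which has dimension $d=r(r+1)$ and carries the trace inner product.

The moment generating function of $X$ at a complex point $\theta=(\theta_1,\theta_2)$ is

$$
M(\theta)=\exp\sum_i\psi\Big(\frac{\theta_1+\lambda_i\theta_2}{\sqrt{2n}}\Big),\qquad\psi(C)=-\operatorname{Tr}C-\tfrac12\log\det(I-2C).
$$

The function $\psi$ is analytic near zero, and $\psi(C)=\operatorname{Tr}C^2+O(|C|^3)$. The Taylor terms of $\log M$ of degree at most $K$ depend only on the first $K$ power sums of the $\lambda_i$. Hence, for $|\theta|\le2\log n$,

$$
\log M(\theta)=\tfrac12\langle\theta,\theta\rangle+o(1),\qquad\log M(\theta)-\log M'(\theta)=O(\delta),\tag{14}
$$

where the inner product is extended bilinearly.

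We also need decay in the imaginary direction. For real symmetric $C_0,C_1$ with $\|C_0\|\le1/4$, factoring out $(I-2C_0)^{1/2}$ on both sides gives

$$
|\det(I-2C_0-2iC_1)|\ge\det(I-2C_0)\,(1+|C_1|^2)^{1/2}.
$$

Take $\theta=x+it$ with $x,t$ real and $|x|\le\log n$. The numbers $|t_1+\lambda_it_2|^2/(2n)$ sum to $|t|^2/2$, and each is at most $A|t|^2/n$ for a constant $A$. By concavity of the logarithm,

$$
|M(x+it)|\le M(x)\,\big(1+A|t|^2/n\big)^{-n/(8A)}.\tag{15}
$$

For large $n$, Fourier inversion therefore gives the density of $X$ as

$$
\varphi(x)=(2\pi)^{-d}\int M(x+it)\,e^{-\langle x+it,\,x\rangle}\,dt.
$$

By (14) and (15), the range $|t|>\log n$ contributes a negligible multiple of $e^{-|x|^2/2}$. On the remaining range, the integrand equals $(1+o(1))e^{-|x|^2/2-|t|^2/2}$, and the integrands for $X$ and $X'$ have ratio $1+O(\delta)$. Thus, for $|x|\le\log n$,

$$
\varphi'(x)=(1+o(1))(2\pi)^{-d/2}e^{-|x|^2/2},\qquad\varphi(x)=(1+O(\delta))\,\varphi'(x),
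$$

where $\varphi'$ is the density of $X'$. Finally, (14) and Chernoff's bound in each coordinate show that $|X|>\log n$ and $|X'|>\log n$ have negligible probability. ∎

### A.2 Proof of Lemma 4

After rescaling $f$, assume $\mathbb E_\mu f^2\le1/4$. All constants below may depend on $k$.

*Step 1: duality.* Replace $\mathbb R^p$ by its one-point compactification and extend $f$ by zero, which keeps it lower semicontinuous. The laws $\kappa$ with the required marginals form a weakly compact set, and they give no mass to the added points.

It suffices to treat bounded $f$, with an error that does not depend on the bound. The general case follows by truncating $f$, taking a weak limit of the resulting laws, and using lower semicontinuity and monotone convergence.

Let $\mathcal P$ be the space of sums of continuous functions of at most $k$ coordinates. The quantity $\sup_{F\in\mathcal P}(\mathbb E_\mu F-\mathbb E_\kappa F)$ is zero if $\kappa$ has the required marginals, and infinite otherwise. Apply Sion's minimax theorem [20] to $\mathbb E_\kappa(f-F)+\mathbb E_\mu F$. This function is affine in each argument and lower semicontinuous on the compact set of all laws $\kappa$. We get

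$$
\min\{\mathbb E_\kappa f:\ \kappa_T=\mu_T\text{ for }|T|\le k\}=\sup\{\mathbb E_\mu F:\ F\in\mathcal P,\ F\le f\}.
$$

Fix $F\le f$ in $\mathcal P$. We must show that $\mathbb E_\mu F\le o(1)$, uniformly in $F$. We may assume $\mathbb E_\mu F\ge0$, and then $\mathbb E_\mu|F|\le2\mathbb E_\mu f\le1$.

*Step 2: truncation.* Denote the coordinates by $z_1,\dots,z_n$, and let $S,T$ range over sets of size at most $k$. Conditional expectations under $\mu$ are defined everywhere, by integrating out the other coordinates. Hoeffding's decomposition gives the pointwise identity

$$
F=\sum_Sc_S\,\mathbb E_\mu[F\mid z_S],\qquad\sum_S|c_S|=O(n^k),
$$

with coefficients that do not depend on $F$.

Put $A_S=\mathbb E_\mu[\,|F|\mid z_S]$ and $M=n^{2k+1}$. Call $T$ *large* if $A_T>M^{|T|}$, and call $S$ *good* if none of its subsets is large. The empty set is never large. Define

$$
\widetilde F=\sum_Sc_S\,\mathbb E_\mu[F\mid z_S]\,\mathbf 1\{S\text{ good}\},\qquad
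R=\sum_S\sum_{T\not\subseteq S}|c_S|\,A_S\,\mathbf 1\{S\text{ good},\ T\text{ large}\}.
$$

Let $\mathcal B$ be the event that some set is large. Outside $\mathcal B$ we have $\widetilde F=F$, and on $\mathcal B$ we have $|\widetilde F|\le R$. Consequently, everywhere,

$$
F\le\widetilde F+R+f\mathbf 1_{\mathcal B},\qquad\widetilde F\le f+R,\qquad|\widetilde F|\le|F|+R.\tag{16}
$$

If $S$ is good and $T\not\subseteq S$, then $\mathbb E_\mu[A_T\mid z_S]=A_{S\cap T}\le M^{|T|-1}$. By Markov's inequality, $T$ is large with conditional probability at most $1/M$. Therefore

$$
\mathbb E_\mu R=O(n^{2k}/M)=o(1),\qquad\mu(\mathcal B)=O(n^k/M)=o(1).
$$

The function $R$ is a sum of polynomially many nonnegative, polynomially bounded functions of at most $2k$ coordinates. The hypothesis on $\nu$ then gives $\mathbb E_\nu R=o(1)$ as well. Now (16) and Cauchy-Schwarz yield

$$
\mathbb E_\mu F\le\mathbb E_\mu\widetilde F+o(1),\qquad\mathbb E_\nu\widetilde F\le o(1),\qquad\mathbb E_\mu|\widetilde F|\le1+o(1).\tag{17}
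$$

In addition, $\|\widetilde F\|_\infty=O(n^kM^k)=O(n^{2k(k+1)})$.

*Step 3: comparing the two laws.* Write $\nu_S=(1+h_S)\mu_S+\zeta_S$. Let $\Pi_S$ be the orthogonal projection in $L^2(\mu)$ onto the Hoeffding component indexed by $S$. Since $\widetilde F=\sum_S\Pi_S\widetilde F$ and each term is polynomially bounded,

$$
\mathbb E_\nu\widetilde F-\mathbb E_\mu\widetilde F=\sum_{S\ne\emptyset}\mathbb E_\mu[h_S\,\Pi_S\widetilde F]+o(1)=\mathbb E_\mu[\widetilde FH]+o(1),\qquad H=\sum_{S\ne\emptyset}\Pi_Sh_S.
$$

For $q\ge2$, Burkholder's inequality [21] and Minkowski's inequality give $\|\sum_i\Delta_i\|_q^2\le C_q\sum_i\|\Delta_i\|_q^2$ for martingale differences $\Delta_i$. Apply this to $H$ with the sets grouped by their largest element, then within each group by the next largest, and so on. After at most $k$ rounds,

$$
\|H\|_q^2\le C_{q,k}\sum_S\|\Pi_Sh_S\|_q^2=O(n^k\delta^2)=O(n^{-1/2}),
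$$

where we used $\|\Pi_Sh_S\|_\infty\le2^k\delta$. With $q=16k(k+1)$, Hölder's inequality gives

$$
|\mathbb E_\mu[\widetilde FH]|\le\|\widetilde F\|_1^{1-1/q}\,\|\widetilde F\|_\infty^{1/q}\,\|H\|_q=O(n^{1/8-1/4})=o(1).
$$

Together with (17), this proves $\mathbb E_\mu F\le o(1)$. ∎
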